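\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HS}{{\rm HS}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Tight Bounds for Learning Boolean Halfspaces \\ with Small Weights from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many membership queries are needed to properly learn a Boolean halfspace with weights in $\{0,1,\ldots,t\}$. Abasi, Abdi and Bshouty gave a non-adaptive algorithm with $n^{O(t^3)}$ queries and a two-round algorithm with $n^{O(t)}$ queries. The known lower bound is $\Omega(n^t)$.

We give an explicit non-adaptive algorithm with $O(n^{4t-1})$ queries, and then find the exact exponents. For every fixed $t\ge 3$ the non-adaptive query complexity is $\Theta(n^{2t-2})$. For every fixed $t\ge1$ the adaptive query complexity is $\Theta(n^t)$, and for $t\ge 6$ two rounds attain it.
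\end{abstract}

\section{Introduction}
Let $\HS_t$ be the class of functions $f=[w_1x_1+\cdots+w_nx_n\ge u]$ on $\{0,1\}^n$ with {\it weights} $w_i\in\{0,1,\ldots,t\}$ and an integer {\it threshold} $u$. A {\it membership query} \cite{A88} reveals the value of an unknown target $f\in\HS_t$ on one assignment. A {\it proper} learning algorithm must output a member of $\HS_t$ equivalent to the target. It works in $r$ {\it rounds} if it asks its queries in $r$ batches, and it is {\it non-adaptive} if $r=1$.

One can think of $n$ objects of unknown small weights, and of a scale that only reports whether a load reaches an unknown limit. When tests are slow but can be run in parallel, the number of rounds matters as much as the number of tests.

Abboud, Agha, Bshouty, Radwan and Saleh \cite{AAB99} learned $\HS_t$ with $n^{O(t^5)}$ queries and proved the lower bound $\Omega(n^t)$. Abasi, Abdi and Bshouty \cite{AAB14} gave a two-round algorithm with $n^{O(t)}$ queries, where the exponent is $4t+O(1)$, and a non-adaptive algorithm with $n^{O(t^3)}$ queries. We know of no later improvement. See \cite{B18} for a survey of the area.

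Our first result is that $n^{O(t)}$ queries suffice with no adaptivity at all.

\begin{theorem}\label{T1} For all $t\ge1$ and $n\ge2$, an explicit deterministic non-adaptive algorithm properly learns $\HS_t$ with $\sum_{i<4t}\binom ni$ queries in time $n^{O(t)}$.
\end{theorem}

The next two results give the exact exponents. In them $t$ is fixed, and constant factors may depend on $t$.

\begin{theorem}\label{T2} For every $t\ge3$, the number of queries needed to properly learn $\HS_t$ non-adaptively is $\Theta(n^{2t-2})$.
\end{theorem}

\begin{theorem}\label{T3} For every $t\ge1$, the number of queries needed to properly learn $\HS_t$ adaptively is $\Theta(n^t)$. An explicit algorithm attains this in a constant number of rounds. In two rounds, $O(n^t)$ queries suffice for $t\ge6$, and $O(n^{t+1})$ suffice for $t=3,4,5$.
\end{theorem}

All the algorithms are deterministic and run in time $O(n^{O(t)})$, and the lower bounds hold even for randomized algorithms. The query set in Theorem~\ref{T2} and the first batch of the two-round algorithm are not explicit. They depend only on $n$ and $t$, and we obtain them by a random construction that succeeds for all targets simultaneously with probability at least $2/3$. We do not determine the non-adaptive exponent for $t\le2$ or the two-round exponent for $t\le5$.

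We use two ideas from \cite{AAB14}. One is to find the order of the weights and then enumerate the remaining candidates. The other, also classical in the study of zero-sum sequences, is to arrange signed weights so that their partial sums stay small. To compare two halfspaces, \cite{AAB14} applies the second idea to pairs of weights, and this leads to the exponent $t^3$. We instead take the convex combination of the two halfspaces that vanishes at a point where they disagree. This makes the problem one-dimensional at the cost of a factor of two, and Theorems~\ref{T2} and~\ref{T3} show that this factor is real.

For $t=1$, an adaptive algorithm with $O(n)$ queries and a non-adaptive one with $O(n^2)$ queries were already known \cite{HI97,B18}. Negative weights cannot be allowed, since weights in $\{-1,0,1\}$ already force $2^{n-o(n)}$ queries \cite{AAB99}.

Section~2 contains the definitions and the main lemmas. Section~3 constructs sets of assignments that distinguish any two halfspaces. Section~4 gives the algorithms and Section~5 the lower bounds.

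\section{Definitions and Preliminary Results}
We identify an assignment with the set of its ones. We write $\bar x$ for the complement of $x$, and $x\oplus S$ for $x$ with the coordinates in $S$ flipped. Throughout,
$$L=3t^2\qquad\mbox{and}\qquad\kappa=(t+1)^2.$$

\subsection{Main Lemmas}
A point of $(\Z+\half)^2$ is {\it split} if its two coordinates have opposite signs. For a split point $P$ there is a unique $\lambda\in(0,1)$ such that the linear form
$$\ell_P(X,Y)=\lambda X+(1-\lambda)Y$$
vanishes at $P$. Everything below rests on the following observation.

\begin{lemma}\label{sep} Let $P$ be split and $z\in\Z^2$. If $P+z$ is not split then $|\ell_P(z)|\ge\half$, with equality only if $P+z=\pm(\half,\half)$.
\end{lemma}
\begin{proof} The number $\ell_P(z)=\ell_P(P+z)$ is a proper convex combination of two numbers of the same sign, each of absolute value at least $\half$.
\end{proof}

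Let $b\in\{0,\ldots,t\}^2$ be nonzero. A sequence $z_1,\ldots,z_k\in\Z^2$ is {\it free at $P$ modulo $b$} if no point $P+\sum_{e\in S}z_e+ib$ with $\emptyset\ne S\subseteq[k]$ and $i\in\Z$ is split. A vector is {\it diagonal} if its two coordinates are equal. The next lemma is the source of the exact exponents. It is not needed for Theorem~\ref{T1}.

\begin{lemma}\label{free} Let $z_1,\ldots,z_k$ be free at $P$ modulo $b$. Put $\ell=\ell_P$, $\beta=\ell(b)$, and $\pi_j=\ell(z_1+\cdots+z_j)$ for $0\le j\le k$.
\begin{enumerate}
\item We have $k\le2t-1$.
\item If $b$ and all $z_e$ are diagonal then $k\le t-1$. If equality holds, then $\beta=t$ and every integer is of the form $\pi_j+i\beta$ with $i\in\Z$.
\item If $t\ge3$ then $k\le2t-2$. If equality holds, then $\beta\ge t-\half$ and every real number is at distance less than $\half$ from some $\pi_j+i\beta$ with $i\in\Z$.
\end{enumerate}
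\end{lemma}
\begin{proof} We have $0<\beta\le t$. By Lemma~\ref{sep}, the points $\pi_0,\ldots,\pi_k$ are at pairwise distance at least $\half$ on the circle $\mathbb R/\beta\Z$. Hence $(k+1)/2\le\beta$ if $k\ge1$, which gives 1. In the diagonal case $\beta$ and the $\pi_j$ are integers, and the $\pi_j$ are distinct modulo $\beta$. This gives 2.

For 3, let $k=2t-2$. Then $\beta\ge t-\half$. It suffices to prove the covering statement, since it leaves no room for a further point $\pi_{2t-1}$. Suppose some point of the circle is at distance at least $\half$ from all the $\pi_j$. Then $2t$ points at pairwise distance at least $\half$ lie on a circle of length at most $t$. So $\beta=t$, which forces $b=(t,t)$, and the points are equally spaced. Thus the numbers $\gamma_e=2\ell(z_e)$ are integers. We view them in $\Z_{2t}$, where no nonempty subsequence of them has sum zero.

Let $\Delta(X,Y)=X-Y$ and $\Delta_S=\Delta(P+\sum_{e\in S}z_e)$. Then $\Delta(b)=0$, and $\Delta_\emptyset$ is a nonzero integer. For nonempty $S$ we have:
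\begin{enumerate}
\item[(i)] $|\Delta_S|\le t-1$.
\item[(ii)] If $\sum_{e\in S}\gamma_e=\pm1$ then $\Delta_S=0$.
\end{enumerate}
For (i), shift $P+\sum_{e\in S}z_e$ by a multiple of $b$ so that its first coordinate is in $(0,t)$. Neither this point nor its shift by $-b$ is split, so its second coordinate is in $(0,t)$ too. Statement (ii) is the equality case of Lemma~\ref{sep}.

Bovey, Erd\H os and Niven \cite{BEN75} proved that if $r\ge0$ and $N-2r\ge1$, then any $N-r$ integers with at most $N-2r$ in each residue class modulo $N$ have a nonempty subsequence whose sum is divisible by $N$. Take $N=2t$ and $r=2$. After renumbering, $\gamma_1=\cdots=\gamma_{2t-3}=\gamma$. The order of $\gamma$ exceeds $2t-3\ge t$, so $\gamma$ generates $\Z_{2t}$. Let $a<2t-a$ be the two solutions of $a\gamma=\pm1$ in $\{1,\ldots,2t-1\}$. They are odd.

Suppose $a\ge3$, and let $\delta$ be the mean of $\Delta(z_1),\ldots,\Delta(z_{2t-3})$. Average (ii) over the subsets of $[2t-3]$ of size $a$, and over those of size $2t-a$. We get $\Delta_\emptyset+a\delta=\Delta_\emptyset+(2t-a)\delta=0$. So $\Delta_\emptyset=0$, a contradiction.

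Suppose $a=1$. By (ii), $\Delta(z_e)=-\Delta_\emptyset$ for $e\le 2t-3$. Since there is no zero sum, $\gamma_k\in\{\gamma,2\gamma\}$. If $\gamma_k=\gamma$ then also $\Delta(z_k)=-\Delta_\emptyset$, and $\Delta_{[k]}=-(2t-3)\Delta_\emptyset$. If $\gamma_k=2\gamma$ then $\Delta_{[k]}=0$ by (ii), and therefore $\Delta_{\{k\}}=(2t-3)\Delta_\emptyset$. Both contradict (i), because $2t-3>t-1$.
\end{proof}

\subsection{Pairs of Halfspaces}
A {\it pair} consists of two inequivalent functions $f=[w\cdot x\ge u]$ and $g=[v\cdot x\ge u']$ in $\HS_t$, with fixed representations. It is {\it diagonal} if $w=v$. Put
$$\Phi(x)=(w\cdot x-u+\half,\ v\cdot x-u'+\half).$$
The {\it difference set} $D=\{x: f(x)\ne g(x)\}$ consists of those $x$ for which $\Phi(x)$ is split.

The {\it type} of coordinate $i$ is $(w_i,v_i)$. A coordinate is {\it null} if its type is $(0,0)$, and {\it active} otherwise. The active coordinates of one type form a {\it class}. There are fewer than $\kappa$ classes, and membership in $D$ depends only on the number of ones in each class.

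The {\it dual} of $f$ is $1-f(\bar x)=[w\cdot x\ge\sum_iw_i+1-u]$. The dual pair has difference set $\{\bar x:x\in D\}$.

Given $x\in D$, put $h_i=\ell_{\Phi(x)}(w_i,v_i)$ and $H_x(y)=h\cdot y-h\cdot x$. Then $0\le h_i\le\min(t,w_i+v_i)$, and $h=w$ for a diagonal pair. By Lemma~\ref{sep},
\begin{equation}\label{margin}
|H_x(y)|<\half\quad\Longrightarrow\quad y\in D.
\end{equation}

The following exchange property will give Theorem~\ref{T1}.

\begin{lemma}\label{exch} Let $k=2t$, or let $k=t$ and the pair be diagonal. Let $x\in D$, let $U$ be a set of $k$ zeros of $x$, and let $V$ be a set of $k$ ones of $x$. Then $x\oplus S\in D$ for some nonempty $S\subseteq U\cup V$.
\end{lemma}
\begin{proof} Walk from $x$ as follows. If $H_x\ge0$ at the current assignment, flip an unused coordinate of $V$. Otherwise flip an unused coordinate of $U$. Stop when no coordinate of the required kind is left.

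All the values of $H_x$ on the walk lie in $[-t,t)$. When it stops, it has visited either $k+1$ assignments with values in $[0,t)$ or $k+1$ with values in $[-t,0)$. Two of these values differ by less than $\half$. (In the diagonal case the values are integers, so two are equal.) Let $S$ be the set of coordinates flipped between these two visits. Then $|H_x(x\oplus S)|<\half$, and (\ref{margin}) applies.
\end{proof}

Let $B$ be a set of coordinates with a common type $b\ne(0,0)$, and let $x\in D$. A set $E\subseteq[n]\setminus B$ is {\it free at $x$} if the vectors $\Phi(x\oplus\{e\})-\Phi(x)$, $e\in E$, are free at $\Phi(x)$ modulo $b$. A free set contains no null coordinate, and its size is bounded by Lemma~\ref{free}. We now show that a large $B$ can do the work of all the other coordinates except for a free set.

\begin{lemma}\label{red} Let $B$ be as above.
\begin{enumerate}
\item Suppose that $a$ has at least $L$ ones and at least $L$ zeros in $B$, and that both coordinates of $\Phi(a)$ are in $[-2t,2t]$. Then there is $x\in D$ such that $\{i\notin B:x_i\ne a_i\}$ is free at $x$, and $|x\cap B|$ differs from $|a\cap B|$ by at most $L$.
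\item Suppose that $\max(0,u,u')\le M\le|B|$ for an integer $M$. Then there is $x\in D$ such that $x\setminus B$ is free at $x$ and $|x\cap B|\le M$.
\end{enumerate}
\end{lemma}
\begin{proof} For 1, choose a smallest $E\subseteq[n]\setminus B$ such that $\Phi(a\oplus E)+jb$ is split for some $j\in\Z$. One exists because $D\neq\emptyset$. By minimality, the vectors that undo the flips in $E$ are free at every such split point. So $|E|\le2t-1$, and the coordinates of $\Phi(a\oplus E)$ are half-integers of absolute value at most $2t+(2t-1)t\le L$. The signs of $\Phi(a\oplus E)+jb$ are therefore constant for $j\ge L$ and for $j\le-L$. Hence we may take $|j|\le L$, and realize $j$ by flipping coordinates of $B$.

For 2, choose a smallest $E\subseteq[n]\setminus B$ such that $\Phi(E)+jb$ is split for some $j\ge0$. The signs are constant for $j\ge M$, so we may take $j\le M$. Let $x$ consist of $E$ and $j$ elements of $B$. Suppose $\Phi(E\setminus S)+j'b$ is split for some nonempty $S\subseteq E$. By minimality $j'<0$, so coordinatewise
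$$\Phi(E\setminus S)+j'b\ \le\ \Phi(E\setminus S)\ \le\ \Phi(x).$$
Two comparable split points have the same signs. So the middle point is split, contrary to minimality.
\end{proof}

\subsection{The Order of the Variables}
For $f\in\HS_t$ and $i\ne j$, let $f_{ij}$ be $f$ with $x_i$ fixed to $1$ and $x_j$ to $0$, regarded as a function of $n$ variables. If $f_{ij}\equiv f_{ji}$ then $f$ is {\it symmetric} in $i$ and $j$. This is an equivalence relation, and we call its equivalence classes {\it groups}. Otherwise $(f_{ij},f_{ji})$ is a diagonal pair with thresholds $u-w_i$ and $u-w_j$, in which $i$ and $j$ are null.

Write $i\succ j$ if $f_{ij}(y)>f_{ji}(y)$ for some $y$. This implies $w_i>w_j$. So one point of the difference set of $(f_{ij},f_{ji})$ decides between $i\succ j$ and $j\succ i$, and $\succ$ orders the groups linearly. The first part of the next lemma is from \cite{AAB14}.

\begin{lemma}\label{order} Suppose the relation $\succ$ of $f\in\HS_t$ is known.
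\begin{enumerate}
\item One can list at most $(n+1)^t(tn+2)$ members of $\HS_t$, one of which is equivalent to $f$.
\item One round of at most $(n+1)^t$ queries determines $f$.
\end{enumerate}
\end{lemma}
\begin{proof} Permuting the weights inside a group does not change $f$. So $f$ has a representation whose weights are nondecreasing along any fixed linear extension of $\succ$. There are $\binom{n+t}{t}\le(n+1)^t$ such weight vectors, and we may take $0\le u\le tn+1$.

Different groups use disjoint sets of weights. So there are at most $t+1$ groups, and if there are $t+1$ then the lowest has weight $0$. Thus $f(x)$ depends only on the numbers of ones of $x$ in at most $t$ known groups. We ask one query for each choice of these numbers.
\end{proof}

\section{Hitting Sets for Pairs of Halfspaces}
In this section we construct small sets that meet every difference set.

\subsection{An Explicit Set}
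Let $A_k$ be the set of assignments that do not contain $0^k1^k$ as a subsequence (not necessarily contiguous). Match $0^k1^k$ greedily from the left in $x\in A_k$. The set of matched positions has size less than $2k$ and determines $x$. Hence $|A_k|\le\sum_{i<2k}\binom ni$, and $A_k$ is easy to list.

\begin{lemma}\label{expl} The set $A_{2t}$ meets the difference set of every pair, and $A_t$ meets that of every diagonal pair.
\end{lemma}
\begin{proof} Let $k=2t$ or $k=t$, respectively. Choose $x\in D$ whose $k$th zero is as far to the right as possible, where a missing $k$th zero has position $n+1$. Subject to this, let $x$ have the fewest ones.

Suppose $x\notin A_k$. Let $U$ be its first $k$ zeros, let $V$ be $k$ ones that follow them, and take $S$ from Lemma~\ref{exch}. If $S$ meets $U$, then the $k$th zero of $x\oplus S$ is further to the right. Otherwise $x\oplus S$ has the same $k$th zero and fewer ones. Both contradict the choice of $x$.
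\end{proof}

\subsection{Random Assignments}
For the rest of this section $t\ge3$ is fixed, and $c$ denotes positive constants that depend only on $t$. We treat two settings together:
$$\mbox{all pairs, with } d=2t-2;\qquad\mbox{diagonal pairs, with } d=t-1.$$
In both, free sets have size at most $d$ by Lemma~\ref{free}. Without changing the functions, we assume $0\le u\le\sum_iw_i+1$ and $0\le u'\le\sum_iv_i+1$.

Let $s=w+v$, let $m$ be the number of active coordinates, and let $B$ be a largest class, so $|B|\ge m/\kappa$. We call the pair {\it critical} if there are $x\in D$ and $E\subseteq x\setminus B$ such that
\begin{equation}\label{crit}
E\mbox{ is free at }x,\qquad |E|=d,\qquad s\cdot x\le|B|/(4t).
\end{equation}
Random assignments will handle the other pairs, and critical pairs will need a separate construction.

Under $\mu_p$ the coordinates are independent and equal to $1$ with probability $p$. Let $\nu$ be the following distribution. Draw $p\in[0,1]$ with density $\varphi(p)$ proportional to $n/(1+n\min(p,1-p))^2$, and then draw $x$ from $\mu_p$. This distribution is invariant under complementation. The integral of the above function is less than $2$, so
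\begin{equation}\label{phi}
\varphi(p)\ge\frac{n}{2(1+np)^2}.
\end{equation}

\begin{lemma}\label{dens} We have $\nu(D)\ge cn^{-d}$. If $d\ge3$ and neither the pair nor its dual is critical, then $\nu(D)\ge cn^{-(d-1)}$.
\end{lemma}
\begin{proof} Let $k=d$ for the first claim and $k=d-1$ for the second, so $k\ge2$. Put $\sigma=\sum_is_i\le2tm$ and $\tau=u+u'-1$. The coordinates of $\Phi(x)$ add up to $s\cdot x-\tau$. Duality replaces $\tau$ by $\sigma-\tau$, so we may assume $\tau\le\sigma/2$. Choose a large constant $\tau_0$, and then a large constant $m_0$, both depending only on $t$.

\medskip\noindent
{\bf Case I.} $\tau>\tau_0$. Put $p_0=\tau/\sigma\le\half$, $I=[p_0/2,3p_0/2]$ and $r=\lceil2L/p_0\rceil$. Then $np_0\ge1$. For $p\in I$ we have $L\le rp\le5L$ and $p\le3/4$.

Call a class {\it large} if it has at least $r$ elements, and {\it small} otherwise. Let $R$ consist of all the small classes and $r$ elements of each large class. Then
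$$\sum_{i\in R}s_i\le2t\kappa r\le6t\kappa L\sigma/\tau\le\sigma/10.$$
In particular some class is large, and so $B$ is large. Let $\rho\subseteq R$ have $L$ elements in each large class and none in the small classes. Then $s\cdot\rho\le2t\kappa L\le\tau/4$.

Let $y$ be a $\mu_p$-random subset of the active coordinates outside $R$. Call $y$ {\it good} if $|s\cdot(\rho\cup y)-\tau|\le2t$. Let $\psi(p)=\Pr[s\cdot(\rho\cup y)\ge\tau]$. The mean of $s\cdot(\rho\cup y)$ is at most $0.75\tau$ at the left end of $I$ and at least $1.35\tau$ at the right end. Its variance on $I$ is at most $2tp\sigma\le3t\tau$. By Chebyshev's inequality, $\psi$ increases by at least $\half$ over $I$. By the Margulis--Russo formula \cite{R81}, $\psi'(p)$ is the expected number of coordinates whose flip changes the truth of the event. This number is at most $m$, and it is zero unless $y$ is good. Hence
\begin{equation}\label{good}
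\int_I\mu_p(y\mbox{ is good})\,dp\ge\frac1{2m}.
\end{equation}

Fix a good $y$ and put $a=\rho\cup y$. If $a\in D$, let $x=a$. Otherwise the coordinates of $\Phi(a)$ have the same sign, so both lie in $[-2t,2t]$, and we take $x$ from Lemma~\ref{red}(1). In each large class, the numbers of ones of $x$ and $a$ differ by at most $L$. Let $k'\le d$ be the number of ones of $x$ in the small classes.

We claim that $p_0^{k'}\ge cp_0^k$. This is clear if $k'\le k$ or $p_0>1/(16t^2\kappa)$. In the remaining case $k=d-1$ and $k'=d$. The free set then consists of $d$ ones of $x$, and
$$s\cdot x\le\tau+2t(L+d+1)\le2\tau\le4tp_0m\le|B|/(4t).$$
So the pair is critical, which was excluded.

Since only the counts in the classes matter, there is $\rho'\subseteq R$ with $\rho'\cup y\in D$ that has at most $2L$ elements in each large class and $k'$ elements in the small classes. Let $p\in I$, and consider the event that a $\mu_p$-random subset of $R$ has the same counts as $\rho'$. A large class with count $j\le 2L$ contributes a factor $\binom rjp^j(1-p)^{r-j}\ge c$ to its probability. The small classes together contribute at least $p^{k'}(1-p)^{\kappa r}\ge cp_0^k$. Thus $\mu_p(D)\ge cp_0^k\,\mu_p(y\mbox{ is good})$. By (\ref{phi}) and (\ref{good}),
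$$\nu(D)\ge\frac{c}{np_0^2}\cdot\frac{p_0^k}{m}\ge\frac{cp_0^{k-2}}{n^2}\ge cn^{-k}.$$

\noindent
{\bf Case II.} $\tau\le\tau_0$ and $m>m_0$. Take $x$ from Lemma~\ref{red}(2) with $M=\tau+1$, and put $j=|x\cap B|$. Since $s\cdot x\le2t(\tau_0+1+d)\le|B|/(4t)$, we have $|x\setminus B|\le k$. For $1/(4m)\le p\le1/(2m)$,
$$\mu_p(D)\ge p^k\binom{|B|}{j}p^j(1-p)^m\ge cm^{-k},$$
and $\varphi(p)\ge cm^2/n$. So $\nu(D)\ge cm^{1-k}/n\ge cn^{-k}$.

\medskip\noindent
{\bf Case III.} $m\le m_0$. Then $\mu_p(D)\ge4^{-m_0}$ for $1/4\le p\le3/4$, so $\nu(D)\ge c/n$.
\end{proof}

\subsection{Critical Pairs}
We first need a family of linear size that can supply a few elements of an unknown class.

\begin{lemma}\label{win} There is a family ${\cal W}$ of $O(n)$ subsets of $[n]$ with the following property. Whenever $\emptyset\ne B'\subseteq A\subseteq[n]$, $|B'|\ge|A|/(4\kappa)$ and $0\le i\le\min(L,|B'|)$, there is $W\in{\cal W}$ such that $W\cap A$ consists of exactly $i$ elements of $B'$.
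\end{lemma}
\begin{proof} Let $a<2n$ be a power of two. There are at most $(L+1)(4en/a)^a$ triples $(A,B',i)$ with $a/2<|A|\le a$. A set drawn from $\mu_{1/(2a)}$ serves a given triple with probability at least $\half\binom{|B'|}{i}(2a)^{-i}\ge c$. So $O(a\log(4en/a))$ independent sets serve all these triples, except with probability $100^{-a}$. The sum of these sizes over $a$ is $O(n)$.
\end{proof}

For a critical pair we cannot afford to guess all of $E$ and also a member of ${\cal W}$. We therefore grow a chain of sets around two elements of $E$, in such a way that different choices of the two elements share most of their chains. Either the chain leads to a point of $D$, or Lemma~\ref{free} lets us drop an element of $E$, and this pays for the member of ${\cal W}$.

\begin{lemma}\label{chain} Let $d\ge4$. There is a set of $O(n^d)$ assignments that meets $D$ for every critical pair. If $d\ge5$, we may further require that for every set $J$ of at most two null coordinates it contains a point of $D$ disjoint from $J$.
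\end{lemma}
\begin{proof} If $d=4$, put $J=\emptyset$. Let $K=4t^2+8t$. By adding null coordinates, which are deleted at the end, we may assume that $n=q^3$ for a prime $q\ge K$. This changes $n$ by a constant factor. As in the Kautz--Singleton construction \cite{KS64}, identify the coordinates with the polynomials of degree at most $2$ over $\Z_q$. For each $\alpha\in\{0,\ldots,K-1\}$, the value at $\alpha$ partitions them into $q$ cyclically ordered {\it buckets} of size $q^2$. Two coordinates share a bucket for at most two values of $\alpha$. Fix an order on each bucket, and cut it into consecutive {\it $j$-blocks} of size $2^j$, the last of which may be shorter.

\medskip\noindent
{\bf The construction.} Choose $\alpha$, coordinates $e_1,e_2$ in different buckets, and a {\it starting bucket}. If $d=4$, the starting bucket must be the one after the bucket of $e_1$. These choices define a chain that begins at $\{e_1,e_2\}$ and adds one element at a time. In stage $j=0,1,\ldots$, for $2^j<q^2$, it grows in the fixed order from the union of the $j$-blocks of $e_1$ and $e_2$ to the union of their $(j+1)$-blocks. In the final stage it adds the remaining buckets in cyclic order from the starting bucket.

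Let ${\cal C}$ be the family of all sets on all these chains. A set in stage $j$ is determined by $\alpha$, two $j$-blocks and the number of added elements. So there are $O((n/2^j)^2\,2^j)$ such sets. A set in the final stage is determined by $\alpha$, three buckets and the number of added elements, which gives $O(q^3n)$ sets. Hence $|{\cal C}|=O(n^2)$.

Let ${\cal C}'$ consist of the sets $C\setminus\{e_2\}$ and $C\setminus\{e_1,e_2\}$, for every chain and every $C$ on it. Then $|{\cal C}'|=O(n^3)$ if $d=4$, and $|{\cal C}'|=O(n^{10/3})$ otherwise. In both cases $|{\cal C}'|=O(n^{d-1})$.

We take all the assignments of the following three forms, where $C\in{\cal C}$, $C'\in{\cal C}'$, $W\in{\cal W}$ and $T\subseteq[n]$:
\begin{enumerate}
\item[(a)] $C\cup T$ with $|T|\le d-2$;
\item[(b)] $C\cup T\cup W$ with $|T|\le d-3$;
\item[(c)] $C'\cup W$.
\end{enumerate}
There are $O(n^d)$ of them.

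\medskip\noindent
{\bf Choosing a chain.} Let $x$ and $E$ satisfy (\ref{crit}). Write $H=H_x$, and let $\beta$ be the common value of $h_i$ on $B$. By Lemma~\ref{free}, $\beta\ge t-\half>2$.

The sets $E$, $J$ and $B$ are disjoint, and $|E\cup J|\le2t$. Call a bucket {\it marked} if it meets $E\cup J$. Fewer than $4t^2$ values of $\alpha$ put two elements of $E\cup J$ in one bucket. Each element of $B$ lies in a marked bucket for at most $4t$ values of $\alpha$. So fewer than $8t$ values put more than half of $B$ in marked buckets. Fix an $\alpha$ with neither defect.

Some maximal run of consecutive unmarked buckets contains at least $|B|/(4t)$ elements of $B$. Take its first bucket as the starting bucket, and write $E=\{e_1,\ldots,e_d\}$. If $d=4$, choose $e_1$ in the marked bucket just before the run. Follow the resulting chain up to the end of the run. Every set $C$ that we pass satisfies $C\cap(E\cup J)=\{e_1,e_2\}$.

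Consider $H(C\cup E)$ along the way. It starts at $H(E)\le0$, because $E\subseteq x$. It ends at a nonnegative value, because $\beta|B|/(4t)\ge s\cdot x\ge h\cdot x$. Each step increases it by at most $t$. So some $z=C\cup E$ has $|H(z)|\le t/2$. If $|H(z)|<\half$, then $z\in D$ by (\ref{margin}). It has form (a) and avoids $J$, and we are done.

\medskip\noindent
{\bf Dropping an element of $E$.} Now let $\half\le|H(z)|\le t/2$. Apply the equality case of Lemma~\ref{free}, with $E$ in the order $e_d,\ldots,e_1$, to the number $-H(z)$. (It is an integer in the diagonal setting.) We get an initial segment $S$ of this order and $i\in\Z$ with
\begin{equation}\label{hit}
|H(z\setminus S)+i\beta|<\half.
\end{equation}
Since $t/2\le\beta-\half$, the distance from $H(z)$ to $\beta\Z$ is at least $\half$. So $S\ne\emptyset$. If $e_2\notin S$ then $z\setminus S=C\cup T$ with $|T|\le d-3$. Otherwise $z\setminus S\in{\cal C}'$.

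From (\ref{hit}) and $-t/2-dt\le H(z\setminus S)\le t/2$ we get $-\beta<i\beta<L$. So $0\le i\le L$. Moreover,
$$\beta(|z\cap B|+i)\le h\cdot(z\setminus S)+i\beta<h\cdot x+\half\le2\,s\cdot x,$$
so $|z\cap B|+i\le|B|/2$.

Let $B'=B\setminus z$, and let $A$ consist of $J$ and the active coordinates outside $z\setminus S$. Then $|B'|\ge|B|/2\ge i$ and $|A|\le m+2\le2m\le4\kappa|B'|$. Take $W$ from Lemma~\ref{win}. The assignment $(z\setminus S)\cup W$ has form (b) or (c) and avoids $J$. Its $H$-value is $H(z\setminus S)+i\beta$, so it lies in $D$ by (\ref{hit}) and (\ref{margin}).
\end{proof}

We now combine the two constructions.

\begin{lemma}\label{hitting} Let $t\ge3$.
\begin{enumerate}
\item There is a set $Q$ of size $O(n^{2t-2})$ that meets the difference set of every pair.
\item There is a set $Y$ such that, for every diagonal pair and any two null coordinates $i,j$, some $y\in Y\cap D$ has $y_i=y_j$. Its size is $O(n^t)$, and $O(n^{t-1})$ if $t\ge6$.
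\end{enumerate}
\end{lemma}
\begin{proof} There are $2^{O(n)}$ choices of a pair and of $i,j$. If $i$ and $j$ are null, then under each $\mu_p$ the event $y_i=y_j$ is independent of $D$ and has probability at least $\half$. By the union bound, $O(n^{k+1})$ independent samples from $\nu$ serve all the pairs with $\nu(D)\ge cn^{-k}$, with probability at least $0.9$.

The first claim of Lemma~\ref{dens} now gives the bound $O(n^t)$ in 2. For the other two bounds, take $O(n^d)$ samples, the assignments of Lemma~\ref{chain}, and the complements of those assignments. The last two sets serve the critical pairs and their duals. The samples serve the remaining pairs, by the second claim of Lemma~\ref{dens}. Here $d=2t-2\ge4$ in 1, and $d=t-1\ge5$ in 2.
\end{proof}

\section{Non-adaptive and Adaptive Algorithms}
Each algorithm below finds $\succ$ and collects answers that determine the target within $\HS_t$. It then outputs a member of the list in Lemma~\ref{order}(1) that agrees with all the answers. This takes time polynomial in the number of queries and in $(n+1)^t$. It remains to describe the queries.

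\subsection{One Round}
\begin{proof}[Proof of Theorem~\ref{T1}] Ask all of $A_{2t}$. By Lemma~\ref{expl} the answers determine the target $f$. If $f$ is not symmetric in $i$ and $j$, the same lemma gives $y\in A_t$ with $f_{ij}(y)\ne f_{ji}(y)$. Setting one coordinate of a member of $A_t$ to $1$ and another to $0$ gives a member of $A_{t+1}\subseteq A_{2t}$. So we know $f_{ij}$ and $f_{ji}$ on all of $A_t$, and hence we know $\succ$.
\end{proof}

For $t\ge3$ let $N=\{y\oplus\{i\}:y\in Y,\ i\in[n]\}$, with $Y$ from Lemma~\ref{hitting}. If $y_i=y_j$, then $f(y\oplus\{i\})$ and $f(y\oplus\{j\})$ are the values $f_{ij}(y)$ and $f_{ji}(y)$, in a known order. So the answers on $N$ give $\succ$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{T2}] Ask $Q\cup N$. The answers on $Q$ determine $f$, and those on $N$ give $\succ$. The number of queries is $O(n^{2t-2}+n^{t+1})=O(n^{2t-2})$.
\end{proof}

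\subsection{Two or More Rounds}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{T3}] For two rounds, ask $N$ and then apply Lemma~\ref{order}(2). This uses $O(n|Y|+n^t)$ queries, which gives the stated bounds.

We now give the explicit algorithm, which works for every $t\ge1$. It first finds a set $Z$ of $t(2tL+2)$ variables on which $f$ depends. Start with $Z=\emptyset$. Let $y_k$ be the set of the first $k$ coordinates outside $Z$, and ask $\xi\cup y_k$ for all $\xi\subseteq Z$ and all $k$. If for every $\xi$ the answer does not depend on $k$, then by monotonicity $f$ depends only on $Z$, and both $f$ and $\succ$ are known. Otherwise we have found a new variable on which $f$ depends, and we add it to $Z$ and repeat. When $Z$ reaches the required size, we ask these queries once more. All this takes $O(n)$ queries and $O(1)$ rounds.

The {\it centers} are $\emptyset$, $[n]\setminus Z$, and, for each $\xi\subseteq Z$, the first $y_k$ with $f(\xi\cup y_k)=1$ if there is one. Let $Y'$ be the set of all $x$ such that $x\setminus Z$ is within Hamming distance $t-1$ of a center. Then $|Y'|=O(n^{t-1})$. We claim that $Y'$ meets the difference set of $(f_{ij},f_{ji})$ whenever $f$ is not symmetric in $i$ and $j$.

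The weights on $Z$ are positive, so $Z\setminus\{i,j\}$ contains a set $B$ of $2tL$ coordinates of equal positive weight. Consider a chain from $\emptyset$ to $[n]$ that adds one coordinate at a time. It first adds $L$ elements of $B$, then the rest of $Z$ except for $L$ other elements of $B$, then the coordinates outside $Z$ in order, and finally those $L$ elements. Let $a$ be its first point with $f(a)=1$. Then $a\setminus Z$ is a center. Recall that free sets of a diagonal pair have size at most $t-1$.

If $a$ is reached within the first $L$ steps, then $u\le tL$. Lemma~\ref{red}(2) with $M=tL$ gives a point of the difference set with at most $t-1$ ones outside $B$. If $a$ is reached in one of the last $L$ steps, then the dual of $f$ has threshold at most $tL$. The same lemma, applied to the dual pair, gives a point with at most $t-1$ zeros outside $B$. Otherwise $a$ has at least $L$ ones and $L$ zeros in $B$. Since $0\le w\cdot a-u\le t-1$, both coordinates of $\Phi(a)$ lie in $[-2t,2t]$. Lemma~\ref{red}(1) then gives a point that differs from $a$ in at most $t-1$ coordinates outside $B$. In all three cases the point is in $Y'$, which proves the claim.

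Thus any two variables can be compared with $2|Y'|$ queries. Choose a variable whose group is not yet known, compare it with all the others, and repeat. After at most $t+1$ rounds and $O(n^t)$ queries we know $\succ$. Lemma~\ref{order}(2) completes the algorithm.
\end{proof}

\section{Lower Bounds}
Consider a randomized algorithm that succeeds with probability at least $2/3$ on every target. Suppose two targets differ only at $a$. With the same random choices, the two runs are identical unless $a$ is asked. So on either target the algorithm asks $a$ with probability at least $1/3$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{T2}] Let $t\ge2$. For $S\subseteq[n]$ of size $2t-2$, define two members of $\HS_t$ by
$$f_S=\big[\,|x\cap S|+(t-1)|x\setminus S|\ge2t-2\,\big],\qquad
g_S=\big[\,|x\cap S|+t|x\setminus S|\ge2t-1\,\big].$$
If $|x\setminus S|\ge2$, both are $1$. If $|x\setminus S|=1$, both equal $[\,|x\cap S|\ge t-1\,]$. If $x\subseteq S$, then $g_S(x)=0$, while $f_S(x)=1$ exactly when $x=S$. So the two functions differ only at $S$.

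The queries of a non-adaptive algorithm do not depend on the target. Hence it asks each such $S$ with probability at least $1/3$, and its expected number of queries is at least $\frac13\binom n{2t-2}$.
\end{proof}

The lower bound in Theorem~\ref{T3} is due to \cite{AAB99}. We include a proof for completeness. Let $f=[\,|x|\ge t\,]$. For every $S$ of size $t$, the function
$$\big[\,(t-1)|x\cap S|+t|x\setminus S|\ge t(t-1)+1\,\big]$$
is in $\HS_t$ and differs from $f$ only at $S$. So on the target $f$, every algorithm asks at least $\frac13\binom nt$ queries in expectation.

\end{document}
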